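# Recovering Latent-State Dynamics from Market Shares in Dynamic Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of dynamic demand depend on an assumed law of motion for unobserved product quality. We give conditions under which this assumption can be dropped. We study dynamic logit models with rational expectations, persistent heterogeneity and endogenous individual states, in which the market-level unobservable is received once, at the time of choice. Fix preferences, individual transitions, the initial and entering populations, and any information structure. Under moment conditions, the map from latent processes to market-share processes is a bijection. This extends Berry's inversion to forward-looking consumers and needs no substitutes condition. If consumers forecast observables no better than the econometrician, the law of the observables therefore identifies the law of the latent process. With bounded payoffs, finitely many periods suffice for generic finite-state chains and, in the one-product durable goods model, for a nonparametric class of stationary Markov processes. We also describe the ambiguity left by advance information, and prove that a clipped and damped BLP iteration converges globally to the inverse.

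## 1 Introduction

Demand is dynamic when consumers can postpone a purchase, hold inventory or face switching costs. In each case, they must forecast market-level variables that the econometrician does not see, such as product quality. Applied work closes the model with a law of motion for these variables or for an index of them, usually an AR(1) process (Schiraldi, 2011; Gowrisankaran and Rysman, 2012).

Chen (2025) measures how much this choice matters by bounding elasticities and welfare over a Kullback–Leibler (KL) ball of latent processes. In the applications of that paper, each candidate process must also pass a consistency check. The Bellman equation is solved under the candidate, the latent path is recovered from the shares, and the recovered path must have approximately the candidate's distribution. This raises a question that comes before the choice of a radius: how many latent processes are exactly consistent with the data?

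With identical consumers, the answer follows from the inversion of Hotz and Miller (1993), because shares are choice probabilities. With heterogeneous consumers, they are not. Today's share depends on the whole past through the composition of the market, and on the whole future through continuation values. Neither is observed. Products at different dates can also be complements, so the argument of Berry (1994) does not apply.

We treat the entire latent process as the unknown, viewed as a function on the tree of market histories. When this is the tree of observed histories, its probabilities come from the data, and beliefs are no longer a separate object. Expected discounted consumer surplus is convex in the unknown function, and its gradient is the process of sales.

Our main result is a dynamic share inversion (Theorem 1). It covers logit models in which the latent term enters only the payoff of the current choice and the probability of leaving the market depends only on that choice. For given primitives and any filtration, every positive share process whose logarithm has polynomially growing first moments is generated by exactly one latent process with the same growth property. Preference heterogeneity needs only an exponential moment. We impose no Markov property, stationarity or inclusive value sufficiency.

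The inversion identifies the latent dynamics whenever consumers have no news about future observables beyond the observed history (Theorem 2). Sensitivity bounds over such models, subject to matching the law of the observables, collapse to a point at every radius where they are feasible. With bounded payoffs, a finite number of periods gives exact identification in two Markov classes (Theorem 3). One consists of generic finite-state chains, with any number of products. The other is nonparametric: stationary scalar processes with Wasserstein-nonexpansive kernels and monotone purchase probabilities. Monotonicity is automatic for durable goods.

We then study the sensitivity that remains. If consumers may have hidden news, a Pythagorean identity gives the exact KL radius of the set of observationally equivalent choice rules (Theorem 4). If payoffs are bounded and the market does not shrink too fast, an approximate model of beliefs recovers the latent process up to a constant times its forecast error (Theorem 5). Finally, the iteration of Berry, Levinsohn and Pakes (1995, BLP), with explicit clipping and damping, converges from any starting point within the clipping bounds (Theorem 6).

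The results have three limits. As in the static inversion, the primitives are held fixed, and they include the initial population. We do not cover latent quality that keeps paying until the consumer chooses to replace the product. All results concern population distributions, and the constants in Theorems 3 and 5 can be large.

### 1.1 Related Literature

*Share inversion.* Berry (1994) and Berry, Gandhi and Haile (2013) invert static demand under substitutes conditions. Gowrisankaran and Rysman (2012) solve a dynamic fixed point with AR(1) beliefs and report that they cannot prove its uniqueness. Fukasawa (2024) develops faster inner loops for dynamic models. We prove existence, uniqueness and global convergence under rational expectations. We make no claim about the Gowrisankaran–Rysman fixed point itself, which has different beliefs and a persistent quality term.

*Identification with latent dynamics.* Kalouptsidi, Scott and Souza-Rodrigues (2021) and Chou, Derdenger and Kumar (2019) estimate payoffs without specifying the latent dynamics, in settings where the relevant choice probabilities are observed. Hu and Shum (2012) identify Markov unobservables under operator injectivity conditions. Berry and Compiani (2023) obtain identified sets from instruments. In our setting, only an average of choice probabilities is observed, and its weights are unobserved and endogenous.

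*Sensitivity analysis.* Christensen and Connault (2023) perturb the distribution of serially independent shocks, and Chen (2025) perturbs their dynamics. Our question comes from the fixed point constraint in Section 7.5 of the latter paper.

*Convex duality.* The tools we start from are known. Chiong, Galichon and Shum (2016), Galichon and Salanié (2022) and Bonnet et al. (2022) invert choice probabilities by convex duality or matching. The duality behind our Lemma 1 is that of maximum causal entropy (Ziebart, Bagnell and Dey, 2010). Uniqueness by monotonicity is familiar from mean field games (Lasry and Lions, 2007), where prices arise as multipliers on quantities (Gomes and Saúde, 2021; Gomes, Gutierrez and Ribeiro, 2023). Theorem 4 is a dynamic counterpart of the identity of Csiszár (1975), and Theorem 6 adapts the iterative scaling argument of Darroch and Ratcliff (1972). To our knowledge, the inversion on a general filtration, the identification results and the convergence guarantee for dynamic demand are new.

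**Outline:** Section 2 states the model and the inversion. Section 3 treats identification, Section 4 the remaining sensitivity, and Section 5 computation. Section 6 concludes. The proofs are in Appendix A.

**Notation:** All measurable spaces are standard Borel. We write $\mathbb E_t$ for expectation under a regular conditional distribution given $\mathcal F_t$, and identify processes that agree almost surely. We use $|\cdot|$ for the maximum norm and $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. A kernel $K$ acts on functions by $Kf$ and on measures by $mK$, and $fm$ is the measure with density $f$ with respect to $m$. An adapted process $f$ is *tempered* if $\mathbb E|f_t|$ is bounded by a polynomial in $t$. In that case $\Gamma_t f:=\sum_{r\ge0}\beta^r\mathbb E_tf_{t+r}$ is also tempered.

## 2 Methodology

### 2.1 Definition of the Model

Dates are $t=0,1,\dots$. A filtration $\mathbb F=(\mathcal F_t)$ describes what consumers know about the market. Observed covariates $z_t$ and a latent vector $\xi_t\in\mathbb R^J$ are adapted to it.

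There is a continuum of consumers. Each has an individual state $x\in\mathcal X$, which the econometrician does not observe. Action $j\in\{0,\dots,J\}$ pays
$$u_j(x,z_t)+\xi_{jt}+\varepsilon_{jt},\qquad \xi_{0t}:=0,$$
where the $\varepsilon_{jt}$ are i.i.d. centered type I extreme value shocks, independent of the market history.

After action $j$, the consumer stays in the market with probability $\sigma_j\in[0,1]$ and draws a new state from $Q_j(x,\cdot)$. Otherwise she leaves and receives nothing further. Put $K_j:=\sigma_jQ_j$. The Bellman equation is
$$v_{jt}=u_j(\cdot,z_t)+\xi_{jt}+\beta K_j\mathbb E_tV_{t+1},\qquad V_t=\log\sum_je^{v_{jt}},\qquad p_{jt}=e^{v_{jt}-V_t}.\tag{1}$$
We always use the solution obtained by value iteration from zero.

The initial population is a probability measure $n_0$. At each date $t\ge1$, a finite measure $n_t=n$ of consumers enters, possibly zero. A *choice rule* is an adapted field $\pi_{jt}(x)$ of strictly positive choice probabilities. It generates populations and sales
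$$m_0^\pi=n_0,\qquad m^\pi_{t+1}=\sum_j(\pi_{jt}m_t^\pi)K_j+n,\qquad q^\pi_{jt}=\int\pi_{jt}\,dm_t^\pi.\tag{2}$$
Market size is $M_t=m_t(\mathcal X)$, and shares are $s_{jt}=q_{jt}/M_t$. Shares and sales determine each other, because
$$M_0=1,\qquad M_{t+1}=M_t\sum_j\sigma_js_{jt}+n(\mathcal X).\tag{3}$$
A superscript $\xi$ marks objects generated by (1) and (2). We call $\theta=(\beta,u,K,n_0,n)$ the *primitives*.

**Assumption 1.**

(i) $\beta\in(0,1)$ and $\bar\sigma:=\max_j\sigma_j>0$.

(ii) There is a measurable $\bar u:\mathcal X\to[1,\infty)$ such that $|u_j(x,z)|\le\bar u(x)$ and $Q_j(x,\{\bar u\le\bar u(x)\})=1$ for all $j,x,z$.

(iii) $A:=\int e^{a\bar u}\,d(n_0+n)<\infty$ for some $a>0$.

Parts (ii) and (iii) hold whenever $u$ is bounded. They also hold for permanent Gaussian random coefficients on bounded covariates.

### 2.2 Examples

**Example 1 (Durable goods).** Let $x$ be a permanent vector of random coefficients. A purchase ends the problem, so $\sigma_j=0$ for $j\ge1$, and $K_0$ is the identity. Then $\xi_{jt}$ is the present value of mean utility. When $\mathcal X$ is a single point, this is the car demand model of Chen (2025).

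**Example 2 (Switching costs and inventories).** Let $\sigma_j=1$ for all $j$. Let $x$ contain a permanent type together with the last product chosen or the current stock. With switching costs, higher quality today can raise sales tomorrow, so products at different dates need not be substitutes.

### 2.3 Inversion and Duality

Let $\mathcal L$ be the set of tempered $\mathbb R^J$-valued processes. Let $\mathcal S$ be the set of adapted processes $s$ of strictly positive probability vectors such that $\log s$ is tempered. Write $\langle\xi,q\rangle:=\sum_t\beta^t\mathbb E\sum_{j\ge1}\xi_{jt}q_{jt}$, and define
$$\begin{aligned}
W(\xi)&:=\sum_t\beta^t\,\mathbb E\int V_t^\xi\,dn_t,\\
G(\pi)&:=\sum_t\beta^t\,\mathbb E\int\sum_j\pi_{jt}\big(u_j(\cdot,z_t)-\log\pi_{jt}\big)\,dm^\pi_t,\\
D(\pi\|p)&:=\sum_t\beta^t\,\mathbb E\int\sum_j\pi_{jt}\log\frac{\pi_{jt}}{p_{jt}}\,dm_t^\pi .
\end{aligned}$$
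Here $W$ is the surplus of all cohorts, $G$ is surplus net of the latent term, and $D$ is a discounted KL divergence.

**Theorem 1.** *Suppose Assumption 1 holds. Fix any filtration and any adapted covariate process.*

*(i) (Inversion) The map $\xi\mapsto s^\xi$ is a bijection from $\mathcal L$ onto $\mathcal S$.*

*(ii) (Duality) Let $s\in\mathcal S$ have sales $q$ and inverse $\xi^*$. Then $\xi^*$ is the unique minimizer over $\mathcal L$ of the convex function*
$$\Phi(\xi):=W(\xi)-\langle\xi,q\rangle.\tag{Dual}$$
*Moreover, every choice rule $\pi$ with sales $q$ satisfies*
$$G(p^{\xi^*})-G(\pi)=D(\pi\|p^{\xi^*}).\tag{4}$$

By (4), consumers behave as if a planner allocated the observed sales among them efficiently. The latent term $\xi_{jt}$ is the planner's multiplier on the sales of product $j$ after a given history.

## 3 Identification of Latent-State Dynamics

Fix the primitives. A *latent model* is a filtered probability space with an adapted $z$ and a process $\xi\in\mathcal L$. Let $P$ be the law of the observables $(z_t,s_t)_{t\ge0}$, and let $\mathcal G_t:=\sigma(z_r,s_r:r\le t)$.

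### 3.1 Unrestricted Dynamics

**Definition 1.** A latent model has *no hidden news* if, for every $t$, $\mathcal F_t$ and $\mathcal G_\infty$ are conditionally independent given $\mathcal G_t$.

This holds if consumers observe only the history of $(z,\xi)$ and that history can be recovered from the observables. Chen (2025, Section 7.5) assumes such invertibility throughout the perturbation set.

**Theorem 2.** *Suppose Assumption 1 holds and $\log s$ is tempered under $P$. Some latent model with no hidden news generates $P$. There are measurable functions $\xi_t^\circ$, depending only on $P$ and the primitives, such that every such model satisfies*
$$\xi_t=\xi_t^\circ(z_0,s_0,\dots,z_t,s_t)\quad\text{almost surely, for all }t.$$

Theorem 2 identifies the joint law of $(z,s,\xi)$. Consider a program that bounds a functional of this law over a set of models with no hidden news, subject to reproducing $P$. If it is feasible, its lower and upper bounds coincide, however large the set. An AR(1) or Markov specification becomes an overidentifying restriction.

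**Remark 1.** When $\theta$ is unknown, the theorem gives one process $\xi^\circ(\theta)$ for each $\theta$. Instrumental variable moments for $\xi$ are then functions of $\theta$ alone, as in BLP. Whether they identify $\theta$ is a separate question.

### 3.2 Time-Homogeneous Markov Dynamics

Theorem 2 uses all dates. With many markets observed for a fixed number of periods, consumers look beyond the end of the sample. Time homogeneity can close this gap.

In this subsection, consumers observe exactly the history of $(z,\xi)$, and all models satisfy $|\xi_t|\le b$ for a given $b$.

**Assumption 2 (Scalar state).**

(i) $J=1$, the process $(z_t,\xi_t)$ is stationary and Markov, and the conditional law of $z_{t+1}$ depends only on $z_t$.

(ii) The law $F(\cdot\mid\xi,z,z')$ of $\xi_{t+1}$ given $(\xi_t,z_t,z_{t+1})$ is a kernel on $[-b,b]$ with
$$W_2\big(F(\cdot\mid\xi,z,z'),F(\cdot\mid\tilde\xi,z,z')\big)\le|\xi-\tilde\xi|\quad\text{for all }\xi,\tilde\xi,z,z',$$
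where $W_2$ is the quadratic Wasserstein distance.

(iii) The purchase probability $p_1(x,z,\xi)$ is strictly increasing in $\xi$.

Part (ii) allows every autoregression $\xi'=g(\xi)+\text{noise}$ censored to $[-b,b]$, where $g$ is any 1-Lipschitz function and the independent noise has any distribution. The stationary distribution is not assumed known.

**Assumption 3 (Finite state).**

(i) $(z_t,\xi_t)$ is a time-homogeneous Markov chain on $N$ points, with positive initial and transition probabilities.

(ii) Distinct finite paths of the chain generate distinct paths of $(z,s)$.

**Theorem 3.** *Suppose Assumption 1 holds and $u$ is bounded.*

*(i) There is a finite $T_0$, depending only on the primitives and $b$, with the following property. Two models that satisfy Assumption 2 and give the same law to $(z_t,s_t)_{t\le T_0}$ give the same law to $(z_t,\xi_t)_{t\ge0}$. If a purchase ends the problem ($\sigma_1=0$), Assumption 2(iii) follows from Assumptions 2(i) and 2(ii).*

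*(ii) For each model satisfying Assumption 3, there is a finite $T_0$ with the following property. Every time-homogeneous chain on at most $N$ points that gives the same law to $(z_t,s_t)_{t\le T_0}$ gives the same law to $(z_t,\xi_t)_{t\ge0}$. For fixed probabilities and covariate values, Assumption 3(ii) holds for Lebesgue-almost every choice of the $N$ values of $\xi$.*

The identification is exact, although the horizon is infinite. Discounting makes the discrepancy between two models at early dates a small fraction of their discrepancy at later dates. Time homogeneity bounds the later discrepancy by the early one, so both vanish. We do not know whether a finite panel suffices with several products and a continuous nonparametric state.

## 4 Interpreting the Results

### 4.1 Sensitivity to Hidden News

Theorem 1 holds for every filtration, so the data cannot reject any information structure that contains the observed history. Each such structure has exactly one latent process.

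Two structures are extreme. Let $p^\circ$ be the choice rule obtained by inverting the shares under $(\mathcal G_t)$. Let $p^\bullet$ be the one obtained under perfect foresight, $\mathcal F_t=\mathcal G_\infty$. Both depend only on $P$ and the primitives.

**Theorem 4.** *Suppose Assumption 1 holds and $\log s$ is tempered under $P$.*

*(i) The choice rule $p$ of every latent model that generates $P$ satisfies*
$$D(p^\circ\|p)+D(p\|p^\bullet)=D(p^\circ\|p^\bullet)=:\delta^*<\infty.$$

*(ii) Suppose $\mathcal X$ is a single point. Let a bounded $(\mathcal G_t)$-adapted subsidy $h$, with $h_{0t}=0$, be added to $\xi$. The gain in value $U_t$ is the bounded solution of*
$$U_t=\log\sum_js_{jt}\exp\big(h_{jt}+\beta\sigma_j\mathbb E_tU_{t+1}\big).\tag{5}$$
*The sharp identified set for $\mathbb EU_0$ is $[\mathbb EU_0^\circ,\mathbb EU_0^\bullet]$, where the endpoints use the two extreme filtrations.*

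By part (i), $\delta^*$ is the smallest radius around $p^\circ$ that contains all observationally equivalent choice rules. It is determined by the data and the primitives. It measures uncertainty about who buys when, and it is zero for identical consumers.

Part (ii) shows that counterfactuals can depend on hidden news even when $\delta^*=0$. In Example 1 with $J=1$, take a constant positive subsidy at date 1 only. If $s_1$ is not predictable from $\mathcal G_0$, strict convexity in (5) makes the interval nondegenerate. Hence Definition 1 cannot simply be dropped from Theorem 2.

### 4.2 Sensitivity to Approximate Beliefs

In practice, $\mathbb E_tV_{t+1}$ is replaced by a forecast $\tilde w_t(x)$ from an AR(1) model, an inclusive value approximation or a member of a KL ball. A *fitted approximation* is an adapted pair $(\tilde\xi,\tilde w)$ that reproduces the shares at all dates when it replaces $(\xi_t,\mathbb E_tV_{t+1})$ in (1). Let $\tilde V$ be the resulting value, and put $\|f\|_M^2:=\sum_t\beta^t\mathbb E[M_t|f_t|^2]$.

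**Assumption 4.** The payoff $u$ is bounded, and $\xi,\tilde\xi,\tilde w$ are bounded by $b$. There are $c>0$ and $\mu>\beta$ such that $M_{t+r}\ge c\mu^rM_t$ for all $t,r\ge0$.

The last condition holds if market size is bounded above and away from zero. In Example 1, it holds if $s_{0t}\ge\mu>\beta$.

**Theorem 5.** *Suppose Assumptions 1 and 4 hold. Let $\rho$ be adapted, with $|\tilde w_t(x)-\mathbb E_t\tilde V_{t+1}(x)|\le\rho_t$ for all $x$. Then*
$$\|\tilde\xi-\xi\|_M\le C\|\rho\|_M,$$
*where $C$ depends only on the primitives and on $b,c,\mu$.*

For example, suppose $\tilde w$ is computed from a Markov kernel. Suppose also that, at each date, the expected KL divergence between this kernel and the true conditional law of the next recovered state is at most $\epsilon$. Pinsker's inequality gives $\|\tilde\xi-\xi\|_M=O(\sqrt\epsilon)$, whatever the radius of the perturbation set. This is a version of Chen's fixed point constraint that conditions on the whole history.

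## 5 Practical Implementation

Given $s\in\mathcal S$ with sales $q$, define
$$c_0:=\frac{1+\log(J+1)}{1-\beta},\quad\alpha:=\min\Big\{1,\frac a{2c_0}\Big\},\quad L_t:=\frac1\alpha\log\frac{2A(1+t)}{\min_{0\le j\le J}q_{jt}},\quad R_t:=\Gamma_tL,\tag{6}$$
and
$$\mathcal B:=\{\xi\text{ adapted}:\ -R_t\le\xi_{jt}\le R_t-\beta\sigma_j\mathbb E_tR_{t+1}\ \text{ for all }t\text{ and }j\ge1\}.\tag{7}$$
The proof of Theorem 1 shows that $\xi^*\in\mathcal B$.

**Algorithm 1.** Start from any $\xi^{(0)}\in\mathcal B$. At iteration $k$:

1. Solve (1) with $\xi^{(k)}$, and compute sales $q^{(k)}$ from (2).
2. For all $t$ and $j\ge1$, let $\xi^{(k+1)}_{jt}$ be the point of the interval in (7) nearest to
$$\xi_{jt}^{(k)}+(1-\beta\sigma_j)\big(\log q_{jt}-\log q_{jt}^{(k)}\big).$$

**Theorem 6.** *Suppose Assumption 1 holds and $s\in\mathcal S$. Then $D(p^{\xi^*}\|p^{\xi^{(k)}})$ decreases to zero, and $\mathbb E|\xi_t^{(k)}-\xi_t^*|\to0$ for every $t$. If $|\log s|^2$ is tempered, the divergence is $O(1/k)$.*

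For durable goods the step size is one, so this is the BLP update with clipping. Under no hidden news, the expectations in step 1 are regressions on the observed history.

## 6 Conclusion

In dynamic logit demand with one-time latent payoffs, given primitives and a given information structure, shares can be inverted for the whole latent process. A separate assumption on its law of motion is then unnecessary. The remaining ambiguity concerns what consumers know beyond the observed history. Sampling theory for the inversion, and identification when the initial population is unknown, are left open.

## A Proofs

### A.1 Supporting Lemmas

Assumption 1 is maintained throughout. Write $u_{jt}(x)=u_j(x,z_t)$. The lemmas use only that this is an adapted field bounded by $\bar u$. The constant $c_0$ is defined in (6).

**Lemma 1 (Accounting identity).** *Let $\xi\in\mathcal L$. Value iteration converges to a solution of (1), and $|V_t|,|v_{jt}|\le\Gamma_t|\xi|+c_0\bar u$. Every choice rule $\pi$ satisfies $\int e^{a\bar u}dm_t^\pi\le A(1+t)$ and*
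$$W(\xi)=G(\pi)+\langle\xi,q^\pi\rangle+D(\pi\|p^\xi).\tag{A.1}$$
*Consequently, for $\xi,\tilde\xi\in\mathcal L$,*
$$W(\tilde\xi)-W(\xi)-\langle\tilde\xi-\xi,q^\xi\rangle=D(p^\xi\|p^{\tilde\xi}).\tag{A.2}$$

*Proof.* Log-sum-exp is 1-Lipschitz in the maximum norm, and $K_j\bar u\le\bar u$. By induction, the iterates satisfy
$$|V_t^{(i+1)}-V_t^{(i)}|\le\beta^i\big(\mathbb E_t|\xi_{t+i}|+(1+\log(J+1))\bar u\big).$$
Summing gives convergence and the bound on $V$. The limit solves (1) by dominated convergence, and the bound on $v$ follows. The bound on $m_t^\pi$ follows from (2) and $K_je^{a\bar u}\le e^{a\bar u}$.

Since $v_{jt}-V_t=\log p_{jt}$,
$$V_t=\sum_j\pi_{jt}\Big(u_{jt}-\log\pi_{jt}+\xi_{jt}+\log\frac{\pi_{jt}}{p_{jt}}+\beta K_j\mathbb E_tV_{t+1}\Big).$$
Integrate against $m_t^\pi$ and take expectations. Because $m_{t+1}^\pi$ is $\mathcal F_t$-measurable, the last term becomes $\beta\,\mathbb E\int V_{t+1}\,d(m_{t+1}^\pi-n)$. All expectations grow at most polynomially in $t$. Multiplying by $\beta^t$ and summing, the terms $\mathbb E\int V_t\,dm_t^\pi$ telescope, which gives (A.1). For (A.2), apply (A.1) to $\tilde\xi$ and to $\xi$ with $\pi=p^\xi$. ∎

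We next compare two problems on one filtration. Their payoffs are $(u,\xi)$ and $(u+y,\tilde\xi)$, where $\xi,\tilde\xi\in\mathcal L$ and $y$ is an adapted field with $|y_{jt}(x)|\le\rho_t$ for a bounded adapted $\rho$. Except in the proof of Theorem 5, $y=\rho=0$. Put
$$\Delta:=\tilde\xi-\xi,\qquad f:=|\Delta|+\rho,\qquad\ell:=\log\tilde p-\log p,\qquad\Lambda_t:=2\sum_{r\le t}\Gamma_rf.$$

**Lemma 2 (Comparison).**

*(i) $|\tilde V_t-V_t|\le\Gamma_tf$ and $|\ell_t|\le2\Gamma_tf$.*

*(ii) The total variation norms satisfy $\sum_j\|\tilde p_{jt}\tilde m_t-p_{jt}m_t\|\le(M_t+\tilde M_t)\Lambda_t$.*

*(iii) With $\ell':=\ell-y$, for all $x$,*
$$\Delta_{jt}=\ell'_{jt}(x)-\ell'_{0t}(x)+\sum_{r\ge1}\beta^r(K_j-K_0)K_0^{r-1}\mathbb E_t\ell'_{0,t+r}(x).\tag{A.3}$$

*Proof.* Induction along value iteration bounds both $|\tilde v_t-v_t|$ and $|\tilde V_t-V_t|$ by $\Gamma_tf$. This gives (i).

By (i) and induction in (2), $\tilde p_{jt}\tilde m_t\ge e^{-\Lambda_t}p_{jt}m_t$. The same holds with the two problems exchanged. Now (ii) follows from $1-e^{-\Lambda}\le\Lambda$.

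For (iii), put $U=\tilde V-V$. Then $\ell'_{jt}=\Delta_{jt}+\beta K_j\mathbb E_tU_{t+1}-U_t$. Iterating the equation for $j=0$ gives $U_t=-\sum_{r\ge0}\beta^rK_0^r\mathbb E_t\ell'_{0,t+r}$, since the remainder is at most $\sum_{i\ge r}\beta^i\mathbb E_tf_{t+i}\to0$. Substitute this into the difference of the equations for $j$ and $0$. ∎

**Lemma 3 (Divergence controls the latent process).** *Let $\xi,\xi^k\in\mathcal L$ satisfy $|\xi^k_t-\xi_t|\le\bar f_t$ for a tempered $\bar f$. If $D(p^\xi\|p^{\xi^k})\to0$, then $\mathbb E|\xi_t^k-\xi_t|\to0$ for every $t$. In particular, $D(p^\xi\|p^{\tilde\xi})=0$ implies $\tilde\xi=\xi$.*

*Proof.* Define deterministic finite measures by $\lambda_0=n_0$ and $\lambda_{t+1}=\sum_j\lambda_tK_j+n$. They are nonzero because $\bar\sigma>0$. Choice probabilities are positive, so $m_t^\xi$ is equivalent to $\lambda_t$.

By Pinsker's inequality, $p_t^{\xi^k}\to p_t^\xi$ in $\mathbb P\otimes\lambda_t$-measure. Hence the log ratio $\ell^k_t$ tends to zero in measure. It is dominated by $2\Gamma_t\bar f$, so $\mathbb E\int|\ell_t^k|\,d\lambda_t\to0$.

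Take absolute values in (A.3) and integrate against $\mathbb P\otimes\lambda_t$. Since $\lambda_tK_jK_0^{r-1}\le\lambda_{t+r}$, the $r$-th term is at most
$$2\beta^r\min\Big\{\mathbb E\int|\ell_{t+r}^k|\,d\lambda_{t+r},\ 2\lambda_t(\mathcal X)\,\mathbb E\Gamma_{t+r}\bar f\Big\}.$$
Dominated convergence over $r$ completes the proof. ∎

**Lemma 4 (Bounded payoffs).** *Suppose $p,\tilde p\ge\underline p>0$, and let $\bar\ell_t:=M_t^{-1}\int|\ell_t|\,dm_t$. Then $\|\bar\ell\|_M^2\le2\underline p^{-2}D(p\|\tilde p)$. For each $k$, there is $C_k$, depending only on $k,A,\underline p$, such that*
$$|\Delta_t|\le C_k\sum_{r=0}^k\mathbb E_t\bar\ell_{t+r}+4\sum_{r>k}\beta^r\mathbb E_t\Gamma_{t+r}f+2\Gamma_t\rho.\tag{A.4}$$

*Proof.* We have $|\ell|\le\underline p^{-1}\sum_j|\tilde p_j-p_j|$. Jensen's and Pinsker's inequalities give the first claim.

By (3), $M_{t+r}\le M_t+r\,n(\mathcal X)$ and $M_t\ge\min\{1,n(\mathcal X)\}$. Since $A\ge1+n(\mathcal X)$,
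$$M_{t+r}\le A(1+r)M_t.\tag{A.5}$$
Integrate (A.3) against $m_t/M_t$. The terms in $y$ contribute at most $2\Gamma_t\rho$. For the terms in $\ell$ with $r\le k$, use $m_tK_jK_0^{r-1}\le\underline p^{-r}m_{t+r}$ and (A.5). For $r>k$, use Lemma 2(i). ∎

**Lemma 5 (Finite window).** *Let $u$ be bounded. There are numbers $\omega_t(T)$, depending only on the primitives and $b$, such that $\omega_t(T)\to0$ as $T\to\infty$ for each $t$, with the following property. Suppose $\xi,\tilde\xi$ are adapted to one filtration, are bounded by $b$, and generate the same shares at dates $t\le T$. Put $d_t:=\big\||\Delta_t|\big\|_2$. If $d_t\le(1+t)\epsilon$ for all $t$, then $d_t\le\omega_t(T)\epsilon$ for all $t$.*

*Proof.* Lemma 1 gives a uniform lower bound $\underline p$. Adding (A.2) to its counterpart with $\xi$ and $\tilde\xi$ exchanged yields $D(p\|\tilde p)\le\langle\Delta,\tilde q-q\rangle$. Only dates $t>T$ contribute to the right side.

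By Minkowski's inequality, $\|\Gamma_tf\|_2\le C(1+t)\epsilon$ and $\|\Lambda_t\|_2\le C(1+t)^2\epsilon$. Lemma 2(ii) and the Cauchy–Schwarz inequality give
$$D(p\|\tilde p)\le C\epsilon^2\sum_{t>T}\beta^t(1+t)^4=:\epsilon^2\tau_T^2,\qquad\tau_T\to0.$$
Since $M_t\ge(\bar\sigma\underline p)^t$, Lemma 4 bounds each $\|\bar\ell_t\|_2$ by a constant, depending on $t$, times $\epsilon\tau_T$. Then (A.4) gives, for every $k$,
$$d_t\le\epsilon\Big(C_{t,k}\tau_T+C\sum_{r>k}\beta^r(1+t+r)\Big).$$
Let $\omega_t(T)$ be the infimum of the bracket over $k$. ∎

**Lemma 6 (Majorization).** *Let $\eta_j:=1-\beta\sigma_j$. For $\xi,h\in\mathcal L$,*
$$W(\xi+h)-W(\xi)\le\sum_t\beta^t\,\mathbb E\sum_{j\ge1}\eta_jq_{jt}^\xi\big(e^{h_{jt}/\eta_j}-1\big).$$

*Proof.* First let $h$ be bounded. Then $U:=V^{\xi+h}-V^\xi$ is bounded, and (1) gives
$$e^{U_t}=\sum_jp^\xi_{jt}\exp\big(h_{jt}+\beta\sigma_jQ_j\mathbb E_tU_{t+1}\big).\tag{A.6}$$
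Since $\eta_j+\beta\sigma_j=1$, Jensen's inequality bounds the exponential on the right by $\eta_je^{h_{jt}/\eta_j}+\beta K_j\mathbb E_te^{U_{t+1}}$. Thus $Z:=e^U-1$ satisfies
$$Z_t\le\sum_jp_{jt}^\xi\big[\eta_j(e^{h_{jt}/\eta_j}-1)+\beta K_j\mathbb E_tZ_{t+1}\big].$$
Integrate against $m_t^\xi$, telescope as in Lemma 1, and use $U\le Z$.

For general $h$, truncate at $\pm i$ and let $i\to\infty$. The left side converges by Lemma 2(i) and dominated convergence. The right side converges by monotone convergence, applied separately to its positive part and to its integrable negative part. ∎

### A.2 Proof in Section 2

**Proof of Theorem 1.**

*Step 1: the map takes values in $\mathcal S$.* Choose $u_*$ with $n_0(\bar u\le u_*)>0$. Transitions do not leave the set $\{\bar u\le u_*\}$. On this set, Lemma 1 gives $p_{jt}\ge\exp(-2\Gamma_t|\xi|-2c_0u_*)$. Hence
$$q_{jt}^\xi\ge n_0(\bar u\le u_*)\,\bar\sigma^t\prod_{r\le t}\exp(-2\Gamma_r|\xi|-2c_0u_*).$$
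Since $M_t\le A(1+t)$, $\log s^\xi$ is tempered.

*Step 2: uniqueness and duality.* By (A.1), $W(\xi)=\max_\pi\{G(\pi)+\langle\xi,q^\pi\rangle\}$. So $\Phi$ is convex, and it is Lipschitz in the norm $\sum_t(1+t)\beta^t\mathbb E|\xi_t|$.

If $\xi^*$ generates $s$, it generates $q$ by (3). Then (A.2) gives
$$\Phi(\xi)-\Phi(\xi^*)=D(p^{\xi^*}\|p^\xi).\tag{A.7}$$
By Lemma 3, $\xi^*$ is the unique minimizer of $\Phi$. This also proves injectivity. Equation (4) follows by applying (A.1) at $\xi^*$ to $\pi$ and to $p^{\xi^*}$. It remains to prove existence.

*Step 3: sales at the boundary of $\mathcal B$.* Let $s\in\mathcal S$. By (3),
$$\bar\sigma^t\prod_{r\le t}\min_js_{jr}\le q_{jt}\le A(1+t).$$
So $L$ and $R$ are tempered, $L_t\ge\log2$, and $R_t=L_t+\beta\mathbb E_tR_{t+1}$. In particular, $0\in\mathcal B\subset\mathcal L$.

Fix $\xi\in\mathcal B$, and let $\bar V$ be its value function when $u$ is replaced by zero. It does not depend on $x$, because $K_j1=\sigma_j$. Induction along value iteration, using the upper endpoints in (7), gives
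$$|V_t-\bar V_t|\le\frac{\bar u}{1-\beta},\qquad0\le\bar V_t\le R_t+\frac{\log(J+1)}{1-\beta}.$$
Put $w_t:=\min\{\mathbb E_t\bar V_{t+1},\mathbb E_tR_{t+1}\}\in[0,\mathbb E_tR_{t+1}]$ and $o_{jt}:=\xi_{jt}+\beta(\sigma_j-\sigma_0)w_t$. The preceding bounds imply
$$\Big|\log\frac{p_{jt}}{p_{0t}}-o_{jt}\Big|\le2c_0\bar u.$$
At the lower endpoint, $o_{jt}\le-R_t+\beta\mathbb E_tR_{t+1}=-L_t$. At the upper endpoint,
$$o_{jt}=R_t-\beta\big[\sigma_j(\mathbb E_tR_{t+1}-w_t)+\sigma_0w_t\big]\ge L_t.$$
So $p_{jt}$ in the first case, and $p_{0t}$ in the second, is at most $\min\{1,e^{-L_t+2c_0\bar u}\}\le e^{-\alpha L_t+a\bar u}$. Integrating against $m_t^\xi$ and using Lemma 1 and (6),
$$\xi_{jt}\text{ at its lower endpoint}\Rightarrow q_{jt}^\xi\le\tfrac12q_{jt},\qquad\xi_{jt}\text{ at its upper endpoint}\Rightarrow q_{0t}^\xi\le\tfrac12q_{0t}.\tag{A.8}$$

*Step 4: a constrained minimizer.* In the $L^1$ space of adapted processes with the norm of Step 2, $\mathcal B$ is convex, closed and uniformly integrable. It is weakly compact by the Dunford–Pettis theorem. The function $\Phi$ is convex and continuous, hence weakly lower semicontinuous, so it has a minimizer $\xi$ on $\mathcal B$.

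For $\xi'\in\mathcal B$ and $\tau\in(0,1]$, put $\xi^\tau=\xi+\tau(\xi'-\xi)$. By (A.2),
$$0\le\Phi(\xi^\tau)-\Phi(\xi)\le\tau\langle\xi'-\xi,q^{\xi^\tau}-q\rangle.$$
Divide by $\tau$ and let $\tau\downarrow0$. Lemma 2(ii) and dominated convergence give $\langle\xi'-\xi,q^\xi-q\rangle\ge0$.

Choose $\xi'_{jt}$ to be the lower endpoint where $q_{jt}^\xi>q_{jt}$, and the upper endpoint elsewhere. Every term in this inner product is then nonpositive, so each vanishes almost surely. Thus, for $j\ge1$, excess sales $q_{jt}^\xi>q_{jt}$ occur only at the lower endpoint, and a shortfall occurs only at the upper endpoint.

*Step 5: the constraints are slack.* By (A.8), excess sales are impossible. So $q_{jt}^\xi\le q_{jt}$ for all $j\ge1$. Suppose $M_t^\xi=M_t$, as holds at $t=0$. Then $q_{0t}^\xi\ge q_{0t}$, and (A.8) shows that no coordinate is at its upper endpoint. Hence $q_t^\xi=q_t$, and (3) gives $M_{t+1}^\xi=M_{t+1}$. By induction, $s^\xi=s$. ∎

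### A.3 Proofs in Section 3

**Proof of Theorem 2.** Apply Theorem 1 on the space of observable paths, with law $P$ and its natural filtration. This gives $\xi^\circ$ and a model with no hidden news.

Now take any model with no hidden news that generates $P$, and evaluate $\xi^\circ$ at its observables. Conditional expectations of functions of the observables are the same given $\mathcal F_t$ and given $\mathcal G_t$. So value iteration for $\xi^\circ$ is the same under both filtrations, and $\xi^\circ$ generates $s$ under $\mathbb F$. Injectivity under $\mathbb F$ gives $\xi=\xi^\circ$. ∎

**Proof of Theorem 3(i).** Choose $T_0\ge1$ with $\omega_0(T_0)+\omega_1(T_0)<1$. Take two models as in the statement.

*Coupling.* The covariates are stationary Markov with the same two-period law, so they have the same law in both models. Take one such process $z$ and independent i.i.d. uniform variables $\zeta_t$. Let $\mathcal F_t=\sigma(z_r,\zeta_r:r\le t)$. Using conditional quantile functions, set
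$$\xi_0=g_0(z_0,\zeta_0),\qquad\xi_{t+1}=g(\xi_t,z_t,z_{t+1},\zeta_{t+1}).$$
Define $\tilde\xi$ in the same way from the quantile functions $\tilde g_0,\tilde g$ of the second model. Each of $(z,\xi)$ and $(z,\tilde\xi)$ is Markov with respect to $\mathbb F$. So each has its original value function and its original law of observables.

*The shares agree up to $T_0$.* The population $m_t$ depends only on earlier dates. By Assumption 2(iii), $s_{1t}$ is therefore strictly increasing in $\xi_t$, given $z_t$ and the past. So the histories of $(z,s)$ and $(z,\xi)$ determine each other, and likewise in the second model.

Suppose the shares agree before date $t\le T_0$, and let $H=(z_0,\dots,z_t,s_0,\dots,s_{t-1})$. Both $s_{1t}$ and $\tilde s_{1t}$ are functions of $(H,\zeta_t)$, nondecreasing in $\zeta_t$, and $\zeta_t$ is independent of $H$. They have the same conditional law given $H$. Two nondecreasing functions of a uniform variable that have the same law agree almost everywhere. So $s_t=\tilde s_t$, and the claim follows by induction.

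*Growth of the discrepancy.* Let $d_t=\|\tilde\xi_t-\xi_t\|_2$ and $\gamma=\|(g-\tilde g)(\xi_t,z_t,z_{t+1},\zeta_{t+1})\|_2$. By stationarity, $\gamma$ does not depend on $t$. On the line, $W_2$ is the $L^2$ distance between quantile functions. So Assumption 2(ii) and the triangle inequality give $|d_{t+1}-\gamma|\le d_t$. It follows that $\gamma\le d_0+d_1$ and
$$d_t\le d_0+t\gamma\le(1+t)(d_0+d_1).$$
Lemma 5 gives $d_0+d_1\le(\omega_0(T_0)+\omega_1(T_0))(d_0+d_1)$. Hence $d_0=d_1=0$, and then $d_t=0$ for all $t$.

*Durable goods.* Let $\sigma_1=0$, so that $v_1=u_1+\xi$. If $V$ is 1-Lipschitz in $\xi$, Assumptions 2(i) and 2(ii) make $v_0$ $\beta$-Lipschitz. Value iteration therefore preserves the 1-Lipschitz property. So $v_1-v_0$ is strictly increasing in $\xi$. ∎

**Proof of Theorem 3(ii).** Label the true states $i=1,\dots,N$, with initial probabilities $\nu_i$. The date-0 observation takes $N$ distinct values. A rival that matches its law must have $N$ states, which we can label so that state $i$ gives the same date-0 observation in both models. The rival then has the same covariate values and initial probabilities. Its remaining parameters are a transition matrix and the values $\tilde\xi(i)$. They range over a compact set if we allow values to coincide and let consumers observe the label.

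*Rivals approach the truth.* Let $\mathcal A_T$ be the set of parameters that are labeled in this way and match the law of the observables through date $T$. The value function is the fixed point of a contraction that is continuous in the parameters. So the shares along each path are continuous in them, and the sets $\mathcal A_T$ are compact and decreasing.

A member of $\bigcap_T\mathcal A_T$ has at most $N^{t+1}$ paths through date $t$, and it produces $N^{t+1}$ distinct observed paths. So the observables reveal its path, and it has no hidden news. By Theorem 2, it gives the true law to $(z,s,\xi)$. Date 0 then gives $\tilde\xi(i)=\xi(i)$, and dates 0 and 1 give the true transition matrix. Hence $\mathcal A_T$ shrinks to the true parameter.

*Nearby rivals equal the truth.* Choose $T_1\ge1$ with $\omega_0(T_1)^2<\min_i\nu_i$. Take $T_0\ge T_1$ large and a rival in $\mathcal A_{T_0}$. Each of its label paths through $T_1$ has positive probability, so it produces one of the finitely many true observed paths. By continuity, that observed path is close to the one produced by the same label path in the true model. For $T_0$ large enough, the two coincide.

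Matching the path probabilities now shows that the transition matrices are equal. So both models are functions of one chain, with the same shares through $T_1$. Put $\epsilon=\max_i|\tilde\xi(i)-\xi(i)|$. Lemma 5 gives
$$\epsilon\min_i\sqrt{\nu_i}\le d_0\le\omega_0(T_1)\epsilon,$$
so $\epsilon=0$.

*Genericity.* By the analytic implicit function theorem on the space of bounded functions of $(x,i)$, the value function is real analytic in $(\xi(i))_i\in\mathbb R^{NJ}$. So are the shares along each path. Take two paths that first differ at date $t$, in states $i$ and $i'$. Let all coordinates of $\xi(i')$ tend to $-\infty$, with all other values zero. The value function stays bounded. Hence $s_{1t}$ tends to zero on the second path and stays away from zero on the first. Their difference is a nonzero analytic function, so its zero set is null. There are only countably many pairs of finite paths. ∎

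### A.4 Proofs in Section 4

**Proof of Theorem 4.** (i) On the space of the given model, consider three nested filtrations: $(\mathcal G_t)$, $\mathbb F$, and the constant filtration containing all events. Inverting $s$ under them gives $p^\circ$, $p$ and $p^\bullet$. For the last one, the perfect foresight solution still solves (1), and Theorem 1 says that it is the only inverse.

A choice rule adapted to a smaller filtration is adapted to a larger one, and all three rules have sales $q$. So (4) gives
$$D(p^\circ\|p)=G(p)-G(p^\circ),\quad D(p\|p^\bullet)=G(p^\bullet)-G(p),\quad D(p^\circ\|p^\bullet)=G(p^\bullet)-G(p^\circ).$$
Since $G$ is finite, the claim follows.

(ii) Here $p=s$, so (5) is (A.6). Write it as $U_t=\psi_t(\mathbb E_tU_{t+1})$, where $\psi_t$ is $\mathcal G_t$-measurable, convex, nondecreasing and $\beta$-Lipschitz. Its bounded solution is unique and is the limit of iteration from zero.

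Let $\mathcal G_t\subseteq\mathcal H_t\subseteq\mathcal H'_t$ be filtrations, with solutions $U$ and $U'$ under the last two. Jensen's inequality and induction along the iteration give $\mathbb E[U'_t\mid\mathcal H_t]\ge U_t$. Applied to the three filtrations in (i), this proves the bounds.

For sharpness, toss an independent coin at date 0 and show it to consumers. On heads, also show them the whole observable path. Theorem 1 supplies a latent model with this filtration that generates $P$. Its gain is $U^\bullet$ on heads and $U^\circ$ on tails. Varying the probability of heads covers the interval. ∎

**Proof of Theorem 5.** Put $y_{jt}:=\beta K_j(\tilde w_t-\mathbb E_t\tilde V_{t+1})$. Then $\tilde V$ is the unique bounded solution of (1) with payoffs $(u+y,\tilde\xi)$, and $|y_{jt}|\le\rho_t$. The forecast error is bounded, so we may truncate $\rho$ at a constant. Both choice rules have a lower bound $\underline p$ that depends only on the primitives and $b$.

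By Assumption 4 and (A.5), for any process $g$, taken to be zero at negative dates,
$$\beta^r\|(\mathbb E_tg_{t+r})_t\|_M\le c^{-1/2}(\beta/\mu)^{r/2}\|g\|_M,\qquad\|(g_{t-r})_t\|_M\le\big(A(1+r)\beta^r\big)^{1/2}\|g\|_M.$$
Both factors are summable in $r$. So $\Gamma$ is bounded in $\|\cdot\|_M$, and $\|\Lambda\|_M\le C\|f\|_M$.

The two problems have the same sales. Apply (4) in each, with the other problem's choice rule as $\pi$, and add. All terms of $G$ cancel except those in $y$. By Lemma 2(ii),
$$D(p\|\tilde p)+D(\tilde p\|p)=\sum_t\beta^t\,\mathbb E\sum_j\int y_{jt}\,d(\tilde p_{jt}\tilde m_t-p_{jt}m_t)\le2\|\rho\|_M\|\Lambda\|_M\le C\|\rho\|_M\|f\|_M.$$
Taking norms in (A.4) now gives
$$\|f\|_M\le C'_k\big(\|\rho\|_M\|f\|_M\big)^{1/2}+C(\beta/\mu)^{k/2}\|f\|_M+C\|\rho\|_M.$$
Choose $k$ so that the middle coefficient is at most $1/2$. Since $f$ is bounded, $\|f\|_M$ is finite, and it follows that $\|f\|_M\le C\|\rho\|_M$. ∎

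### A.5 Proof in Section 5

**Proof of Theorem 6.** By Lemma 6,
$$\Phi(\xi^{(k)}+h)-\Phi(\xi^{(k)})\le\sum_t\beta^t\,\mathbb E\sum_{j\ge1}\phi_{jt}(h_{jt}),\qquad\phi_{jt}(h):=\eta_jq_{jt}^{(k)}(e^{h/\eta_j}-1)-q_{jt}h.$$
Each $\phi_{jt}$ is convex, with minimizer $\eta_j\log(q_{jt}/q_{jt}^{(k)})$. So step 2 of the algorithm minimizes it subject to (7).

Put
$$d_{jt}:=\xi^*_{jt}-\xi_{jt}^{(k)},\qquad\gamma_{jt}^k:=\big[d_{jt}(q_{jt}-q_{jt}^{(k)})\big]^+,\qquad B_t:=A(1+t)R_t^2.$$
Then $|d_{jt}|\le2R_t$ and $\gamma_{jt}^k\le2A(1+t)R_t$. Let $\tau:=\eta_j\gamma^k_{jt}/(8B_t)$. Since $\tau\le\eta_j/(4R_t)\le1$, the step $\tau d_{jt}$ is feasible, and $|\tau d_{jt}|\le\eta_j$. Using $e^x-1\le x+x^2$ for $|x|\le1$,
$$\phi_{jt}(\tau d_{jt})\le-\tau\gamma_{jt}^k+\frac{4B_t\tau^2}{\eta_j}=-\frac{\eta_j(\gamma_{jt}^k)^2}{16B_t}.$$
Let $g_k:=\Phi(\xi^{(k)})-\Phi(\xi^*)$, which equals $D(p^{\xi^*}\|p^{\xi^{(k)}})$ by (A.7). The preceding bound and (A.2) give, respectively,
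$$g_k-g_{k+1}\ge\frac{1-\beta}{16}\sum_t\beta^t\,\mathbb E\sum_{j\ge1}\frac{(\gamma_{jt}^k)^2}{B_t},\qquad g_k\le\sum_t\beta^t\,\mathbb E\sum_{j\ge1}\gamma_{jt}^k.$$
The first inequality shows that $g_k$ is nonincreasing. Summing it over $k$ shows that $\gamma_{jt}^k\to0$ almost surely. The second inequality and dominated convergence then give $g_k\to0$. Lemma 3, with $\bar f=2R$, gives $\mathbb E|\xi_t^{(k)}-\xi_t^*|\to0$.

If $|\log s|^2$ is tempered, so is $B$. Then $C:=16J(1-\beta)^{-1}\sum_t\beta^t\mathbb EB_t$ is finite. The Cauchy–Schwarz inequality combines the two displayed bounds into $g_k^2\le C(g_k-g_{k+1})$. While $g_{k+1}>0$, this implies $1/g_{k+1}-1/g_k\ge1/C$. Hence $g_k\le C/k$. ∎
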